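# Flicker noise as the worst case: Student intervals over a linear drift for Gaussian noises no redder than 1/f, at 95 % confidence and above

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty of a drift depends on a noise spectrum that is seldom known. We study the generalized least squares Student interval, computed as if the noise were a pure discrete-time flicker noise. We prove that it keeps its nominal coverage for every Gaussian noise whose spectrum, divided by this reference, is nondecreasing. This holds for any number $N\ge3$ of equally spaced measurements and any confidence level of at least 95 %. With a suitable reference, it covers all mixtures of white and $1/f$ noise with an unknown low cut-off, also after averaging or decimation. Under the reference itself, no valid equivariant interval is shorter on average. For the other power laws and drift degrees that satisfy the moment condition, we prove an explicit bound which is weaker than Student's.

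## 1. Introduction

Deciding whether a quantity drifts is one of the most frequent tasks in metrology, and flicker noise makes it delicate. Vernotte and Lantz [1] calculated the variances of the regression coefficients for a $1/f$ noise with a low cut-off frequency. They turned them into intervals by inserting the variance of the residuals and doubling the standard deviation. They checked the variances numerically, but the probability that such an interval contains the true drift was not established. Moreover, an actual noise has an unknown cut-off and an unknown share of white noise.

The usual remedy is to fit a noise model and to treat the fit as exact [2, 3], which gives no guarantee for a finite sequence. Some assumption is unavoidable: many current trend tests have size one over all second-order autoregressions [4]. Dou [5] derives optimal tests for a mean under a bound on the persistence, using a Whittle-type approximation and adjusted critical values. Müller and Watson [6] give sufficient conditions for finite-sample validity over mixtures of covariance matrices, to be checked for each design. The closest exact result is the theorem of Bakirov and Székely [7], popularized in [8]: at the usual levels, Student's interval remains valid for *independent* Gaussian data with unequal variances.

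This paper proves a theorem of that kind for strongly correlated data. The only assumption on the spectrum is that it never falls faster than a flicker reference. Within this infinite-dimensional class, the pure flicker noise is exactly the worst case at 95 % confidence and above, so that Student's table needs no correction. To our knowledge, no such result was known.

After stating the problem, we establish a general inequality for Gaussian vectors. We then verify its hypothesis for the flicker noise, treat the other power laws, and apply the result to averaged measurements.

## 2. Problem statement

### 2.1. Measurement principle

Taking the sampling step as the unit of time, let

$$d_i=C_0+C_1i+\dots+C_ri^r+\epsilon_i,\qquad i=0,\dots,N-1 .$$

We want an interval over $C_r$, the main case being $r=1$. The $n=N-r$ differences $x_i=\nabla^rd_i/r!$ have mean $C_r$. We assume that they are stationary and Gaussian.

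We regard the power spectral density (PSD) $S$ of the noise as a function of $\vartheta=\pi f\in(0,\pi/2)$. For any real filter $h$, up to a fixed constant,

$$\operatorname{Var}\sum_j h_jx_j=\int_0^{\pi/2}\Big|\sum_j h_je^{2\mathrm ij\vartheta}\Big|^2\sin^{2r}\vartheta\;S(\vartheta)\,d\vartheta . \tag{1}$$

We always assume $0<\int\sin^{2r}\vartheta\,S\,d\vartheta<\infty$.

### 2.2. Noises no redder than a reference

Our reference spectra are

$$S_0(\vartheta)=\sin^\alpha\vartheta\,\cos^\beta\vartheta,\qquad 2r+\alpha>-1,\quad \beta\ge0 .$$

The first inequality is the moment condition used in [1]. For $\beta=0$, $S_0$ is the standard discrete $f^\alpha$ noise [9]. The exponent $\beta$ only matters at high frequencies.

We say that $S$ is *no redder than* $S_0$ if $g=S/S_0$ is nondecreasing, and we denote this class by $\mathcal C(\alpha,\beta)$. It is closed under addition, and $g$ may be discontinuous or unbounded. We shall see in §7.1 that $\mathcal C(-1,\beta)$, for $\beta\ge1/3$, contains every PSD such that $fS(f)$ is nondecreasing.

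### 2.3. The generalized least squares interval

Let $\Sigma$ be the covariance matrix of $x$ under $S_0$. The generalized least squares (GLS) estimate and its standard uncertainty $u$ are given by

$$\hat C_r=\frac{\mathbf 1^T\Sigma^{-1}x}{\mathbf 1^T\Sigma^{-1}\mathbf 1},\qquad u^2=\frac{(x-\hat C_r\mathbf 1)^T\Sigma^{-1}(x-\hat C_r\mathbf 1)}{(n-1)\,\mathbf 1^T\Sigma^{-1}\mathbf 1}. \tag{2}$$

Under $S_0$, the ratio $t=(\hat C_r-C_r)/u$ follows Student's law with $q=n-1$ degrees of freedom. What happens under the other spectra of the class? The estimate and the residuals become dependent, and the residuals may retain very few effective degrees of freedom. Comparing variances is therefore not enough.

**Theorem 1.** *Let $r=1$, $\alpha=-1$, $0\le\beta\le3$ and $N\ge3$. Let $k$ be the two-sided Student quantile with $N-2$ degrees of freedom for a level $p\ge95\,\%$. Then*

$$\min_{S\in\mathcal C(-1,\beta)}\Pr\big(|\hat C_1-C_1|\le ku\big)=p,$$

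*and the minimum is attained at $S_0$. Moreover, under $S_0$, the interval $\hat C_1\pm ku$ has the smallest expected length among the confidence sets that have level $p$ on the class and are equivariant under $d_i\mapsto\lambda d_i+a+bi$, $\lambda\neq0$.*

The proof only uses $2r+\alpha=1$ and $n\ge2$. The theorem thus also holds, with $N-3$ degrees of freedom, for the frequency drift of a clock with flicker frequency noise ($r=2$, $\alpha=-3$).

**Theorem 2.** *Let $r\ge0$, $\alpha>-1-2r$, $\beta=0$, $n\ge2$ and $k>1$. For every $S\in\mathcal C(\alpha,0)$,*

$$\Pr(|t|>k)\le\frac1\pi\arcsin\left[k\Big(\frac{n}{n-1+k^2}\Big)^{n/2}\right]. \tag{3}$$

Theorem 2 covers, for instance, the drift under noises no redder than a random walk. At 95 %, it gives the following values of $k$.

| $n$ | 2 | 3 | 10 | $\infty$ |
|---|---|---|---|---|
| From (3) | 12.71 | 5.50 | 3.02 | 2.57 |
| Student | 12.71 | 4.30 | 2.26 | 1.96 |

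### 2.4. Calculation principle

Choose a basis of filters that is orthonormal for $\Sigma$, and apply it to $x-C_r\mathbf 1$. We obtain a centered Gaussian vector $Y$ with a positive definite covariance matrix $T$, and

$$t^2=\frac{q\,(e^TY)^2}{|Y|^2-(e^TY)^2}. \tag{4}$$

Here $e$ is the unit vector whose coordinates are proportional to the gains $\sum_jh_j$ of the basis filters. Under $S_0$, $T=I$.

Filters may be described by polynomials. With $X=\tan^2\vartheta$,

$$\sum_{j=0}^{n-1}h_je^{\mathrm i(2j-n+1)\vartheta}=\cos^{n-1}\vartheta\,\big[A_0(X)+\mathrm i\tan\vartheta\,A_1(X)\big]. \tag{5}$$

This is a linear bijection between filters and pairs of real polynomials with

$$\deg A_0\le m=\lfloor(n-1)/2\rfloor,\qquad \deg A_1<\lfloor n/2\rfloor .$$

The gain of the filter is $A_0(0)$.

## 3. An inequality for Gaussian vectors

For $z>0$, let us define

$$M=I+zT,\qquad v=\frac1{e^TM^{-1}e},\qquad \Gamma=\frac{\det M}{v^n}.$$

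As $z$ goes from 0 to $\infty$, $v$ increases from 1 to $\infty$.

**Proposition 1.** *Let $n\ge2$, let $T$ be any positive definite matrix, and let $t$ be given by (4).*

*(a) If $\Gamma\ge1$ for all $z>0$, then (3) holds.*

*(b) If, for all $z>0$,*

$$n\,e^T(\ln M)\,e\le\ln\det M, \tag{6}$$

*then $\Pr(|t|>k)\le\Pr(|t_q|>k)$ whenever the right-hand side is at most 5 %. Here $t_q$ is a Student variable with $q$ degrees of freedom.*

The setting of [7] is the case where $T$ is diagonal and all the $e_i^2$ equal $1/n$. Then (6) is an equality.

### 3.1. An integral for the error probability

Put $\kappa=k^2/q$. The matrix $\kappa^{-1}T^{1/2}[(1+\kappa)ee^T-\kappa I]T^{1/2}$ has one positive eigenvalue $1/z_0$ and $q$ negative eigenvalues $-\lambda_i/z_0$. Hence

$$\Pr(|t|>k)=\Pr\Big(Z_0^2>\sum_i\lambda_iZ_i^2\Big)$$

with independent standard normal $Z_i$. Craig's formula [10] reads

$$\Pr(Z_0^2>y)=\frac1\pi\int_1^\infty\frac{e^{-sy/2}\,ds}{s\sqrt{s-1}}.$$

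Averaging it gives a representation of the kind used in [6, 7]:

$$\Pr(|t|>k)=\frac1\pi\int_1^\infty\frac{ds}{s\sqrt{(s-1)\Pi(s)}},\qquad \Pi(s)=\prod_i(1+s\lambda_i). \tag{7}$$

At $z=sz_0$, the determinant formula for a rank-one perturbation yields

$$(1-s)\Pi(s)=\det\Big(M-\tfrac{1+\kappa}{\kappa}\,z\,ee^TT\Big)=\Gamma\,v^q\,\frac{1+\kappa-v}{\kappa}. \tag{8}$$

In particular, $v(z_0)=1+\kappa$. Let us take $v$ as the variable in (7), and put $\mathcal E=zv'(z)/(v-1)$. We obtain

$$\Pr(|t|>k)=\frac{\sqrt\kappa}{\pi}\int_{1+\kappa}^\infty\rho\;\frac{dv}{(v-1)\sqrt{v^q(v-1-\kappa)}},\qquad \rho=\frac1{\mathcal E\sqrt\Gamma}. \tag{9}$$

For $T=I$ we have $\rho=1$. Thus (9) with $\rho=1$ is Student's probability.

### 3.2. Proof of (a)

Choose $s_0\in(0,1)$ such that $v(s_0z_0)=(q+k^2)/n$. This is possible because $k>1$. By (8),

$$(1-s_0)\Pi(s_0)\ge Q,\qquad Q=k^{-2}\Big(\frac{q+k^2}{n}\Big)^n>1 .$$

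The polynomial $\Pi$ has positive coefficients and $\Pi(0)=1$. For $s\ge1$, therefore,

$$\frac{\Pi(s)-1}{s}\ge\frac{\Pi(s_0)-1}{s_0}\ge\frac{Q-1}{s_0}+\frac{Q}{1-s_0}\ge\big(\sqrt Q+\sqrt{Q-1}\big)^2 .$$

By (7), the error probability is at most that of a Cauchy variable exceeding $\sqrt Q+\sqrt{Q-1}$ in modulus. This probability equals $\pi^{-1}\arcsin Q^{-1/2}$, which is (3). ∎

### 3.3. Proof of (b)

Let $R$ be a random variable equal to $v/\mu$, where each eigenvalue $\mu$ of $M$ is drawn with the squared coordinate of $e$ on its eigenvector as probability. Put $y=v-1$ and $a=1-\mathcal E$. Direct differentiation gives $zv'=v-\mathrm ER^2$, so that

$$0<R<v,\qquad \mathrm ER=1,\qquad \operatorname{Var}R=ay,\qquad 0\le a<1 .$$

Define

$$J=-\mathrm E\ln R=e^T(\ln M)e-\ln v\ge0 .$$

It is nondecreasing in $z$, since $zJ'=\operatorname{Var}R/v$. Hypothesis (6) says that $\ln\Gamma\ge nJ$.

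In particular, $\Gamma\ge1$. For $n=2$, the bound (3) is exactly Student's, so we may now assume $n\ge3$.

**A lower bound on $J$.** Consider the quadratic that is tangent to $-\ln$ at $1-a$ and equal to it at $1+y$. It lies below $-\ln$ on $(0,1+y]$, because the third derivative of $-\ln$ is negative. The law on these two points with mean 1 has variance $ay$, like $R$. With $\Lambda=-\ln\mathcal E$, it follows that

$$J\ge\frac{y\Lambda-a\ln(1+y)}{a+y}. \tag{10}$$

Put $\varphi=1-\ln(1+y)/y$, which increases with $y$. The inequality $\ln s\ge2(s-1)/(s+1)$, valid for $s\ge1$, gives

$$\Lambda-a\ge\frac{a\Lambda}2,\qquad \frac{(1-\varphi)y}2\ge\varphi .$$

Multiplied by $a+y$, the excess of the right-hand side of (10) over $\varphi\Lambda$ is

$$(1-\varphi)y(\Lambda-a)-\varphi a\Lambda\ge0 .$$

Hence $J\ge\varphi\Lambda$. Writing $j=nJ/2$, we get

$$\rho\le e^{\Lambda-j}\le\exp\Big[j\Big(\frac2{n\varphi}-1\Big)\Big]. \tag{11}$$

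So $\rho\le1$ over the whole range of (9) as soon as $n\varphi\ge2$ at $y=\kappa$.

**The confidence level.** For $q=2,3,4$, the 95 % quantiles exceed 4.30, 3.18 and 2.77 respectively. Each of these values gives $n\varphi>2.2$, which settles these cases.

For $q\ge5$, put $w=\ln v$ and $\eta=qw$. Since $s\coth s\le1+s^2/3$,

$$\varphi=1-\frac{w}{e^w-1}\ge\frac w2-\frac{w^2}{12}. \tag{12}$$

For $\eta\le5$, this gives

$$n\varphi\ge\frac\eta2\Big(1+\frac1q\Big)\Big(1-\frac{\eta}{6q}\Big)\ge\frac\eta2 .$$

As $\varphi$ is increasing, (11) becomes

$$\rho\le\exp\Big[j\Big(\frac4{\min(\eta,5)}-1\Big)\Big]. \tag{13}$$

The integral (9) starts at $\eta_0=q\ln(1+\kappa)$. Inserting $1+s\kappa\le(1+\kappa)^s$ in (7) gives Wallace's inequality [11]:

$$\Pr(|t_q|>k)\ge\Pr(Z_0^2>\eta_0).$$

A level of at least 95 % therefore implies $\eta_0>3.84$. If $\eta_0\ge4$, (13) concludes the proof. The remaining interval $3.84<\eta_0<4$ is treated in Appendix B. ∎

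## 4. Calculations for the flicker noise

We now prove (6) when $2r+\alpha=1$. From (1) and (5), the variance of a filter is proportional to

$$\int_0^\infty(A_0^2+XA_1^2)\,g\,W\,dX,\qquad W=(1+X)^{-c},\qquad c=n+\frac{\beta+1}2>2m+1 .$$

The matrix $M=I+zT$ is obtained by replacing $g$ with $1+zg$, which is again nondecreasing. From now on, $g$ denotes this new function. By approximation from below, we may assume that it is smooth, at least 1, and constant for large $X$.

The matrix $M$ splits into two blocks, $M_0$ for $A_0$ and $M_1$ for $A_1$. The vector $e$ belongs to the first block.

### 4.1. Orthogonal polynomials

We shall use Markov's theorem [12, §6.12] several times. It states that multiplying a weight on $(0,\infty)$ by a positive nondecreasing function moves every zero of its orthogonal polynomials to the right. A nonincreasing function moves them to the left.

For degree $i$, only the moments up to order $2i-1$ are needed. Indeed, along the weights $g^sW$, a zero $\zeta$ of the monic orthogonal polynomial $p$ satisfies

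$$\frac{d\zeta}{ds}\int\frac{p^2}{(X-\zeta)^2}\,g^sW=\int p^2\,\frac{\ln g(X)-\ln g(\zeta)}{X-\zeta}\,g^sW .$$

Write $\langle p_1,p_2\rangle_g=\int p_1p_2\,gW$. For $\deg p\le m$, an integration by parts gives

$$(c-1)\langle p,p\rangle_g-2\langle(1+X)p',p\rangle_g=g(0)p(0)^2+\int(1+X)p^2g'W\ge0 . \tag{14}$$

Let $\sigma=X(1+X)$. The operator $\mathcal Dp=(\sigma Wp')'/W$ is symmetric for the weight $W$. Its eigenfunctions are the Jacobi polynomials $R_i=P_i^{(0,-c)}(1+2X)$, $0\le i\le m$, for which

$$R_i(0)=1,\qquad \mathcal DR_i=-\gamma_iR_i,\qquad \gamma_i=i(c-1-i).$$

The $\gamma_i$ are distinct, so the $R_i$ are orthogonal for $W$. Taking $g=1$ in (14) gives

$$\int R_i^2W=\frac1{\ell_i},\qquad \ell_i=c-1-2i .$$

We write $M_0$ in the orthonormal basis $\phi_i=\sqrt{\ell_i}R_i$. Then $e_i^2$ is proportional to $\ell_i$ and decreases with $i$.

Finally, let $p_i$ be the monic orthogonal polynomials for $gW$, and let $H_i=\langle p_i,p_i\rangle_g$. A superscript 0 will refer to $g=1$. With $\theta_i=H_i/H_i^0$, the leading minor of $M_0$ of order $l+1$ equals $\theta_0\cdots\theta_l$.

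### 4.2. The ratios $\theta_i$ are nondecreasing

We follow the integration-by-parts method of Freud [13]. We have

$$(1+X)p_i'=ip_i+\varsigma_ip_{i-1}+\text{lower terms},$$

where $\varsigma_i$ is the sum of $1+\zeta$ over the zeros $\zeta$ of $p_i$. Applying (14) to $p_i+\tau p_{i-1}$ gives, for all real $\tau$,

$$\ell_iH_i-2\tau\varsigma_iH_{i-1}+\tau^2\ell_{i-1}H_{i-1}\ge0 .$$

Hence $H_i/H_{i-1}\ge\varsigma_i^2/(\ell_i\ell_{i-1})$. For $g=1$ this is an equality, because the right-hand side of (14) is then a perfect square. By Markov's theorem, $\varsigma_i\ge\varsigma_i^0>0$. Consequently,

$$\theta_0\le\theta_1\le\dots\le\theta_m . \tag{15}$$

### 4.3. An inequality for the inverse matrix

The central step is the inequality

$$e^TM_0^{-1}e\ge\sum_ie_i^2\,(M_0^{-1})_{ii}. \tag{16}$$

The off-diagonal entries of $M_0^{-1}$ need not be positive, so their contributions have to be treated together. The case $m=0$ is trivial, and we assume $m\ge1$.

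For $y\in(0,\infty)^m$, let $\Delta(y)$ be the Vandermonde determinant, and put

$$\psi=\Delta(y)^2\prod_jW(y_j),\qquad G=\prod_jg(y_j),\qquad F(X)=\prod_j(X-y_j)=\sum_if_iR_i(X).$$

The product $\Delta(y)F(X)$ is a constant multiple of the determinant of the $\phi_i$ at the points $X,y_1,\dots,y_m$. Expand it along the column of $X$, and use Andréief's identity

$$\int\det[a_i(y_j)]\det[b_i(y_j)]\,dy=m!\,\det\Big[\int a_ib_j\Big].$$

The cofactors of $M_0$ appear, and we obtain the classical formula of Heine type [14, ch. 5]:

$$\int f_if_j\,G\psi\,dy=K\,e_ie_j(M_0^{-1})_{ij},$$

with a constant $K>0$. We thus have to prove that $\int\sum_{i\ne j}f_if_j\,G\psi\,dy\ge0$.

Define an antisymmetric bilinear form on the polynomials of degree at most $m$ by

$$\Omega(R_i,R_j)=\frac1{\gamma_j-\gamma_i}\quad(i\ne j).$$

It is chosen so that

$$\Omega(\mathcal DF,F)=\tfrac12\sum_{i\ne j}f_if_j .$$

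**Lemma.** *If $\deg p\le m-1$, then $\Omega(Xp,p)\ge0$.*

The proof is an explicit calculation, given in Appendix A.

Put $F_j=F/(X-y_j)$, which does not depend on $y_j$. Lagrange interpolation gives

$$\mathcal DF=-\gamma_mF+\sum_j\frac{(\mathcal DF)(y_j)}{F'(y_j)}\,F_j .$$

As in Stieltjes' electrostatic description of zeros [12, §6.7], we have $F''(y_j)/F'(y_j)=\partial_j\ln\Delta^2$. Therefore

$$\frac{(\mathcal DF)(y_j)}{F'(y_j)}=\frac{\partial_j[\sigma(y_j)\psi]}{\psi}.$$

By antisymmetry, $\Omega(F,F)=0$ and $\Omega(F_j,F)=-\Omega(XF_j,F_j)$. The last expression does not depend on $y_j$. Integrating by parts in each $y_j$, we find

$$\int\Omega(\mathcal DF,F)\,G\psi\,dy=\sum_j\int\Omega(XF_j,F_j)\,\sigma(y_j)\,\psi\;\partial_jG\,dy\ge0 .$$

All the integrals converge because $c>2m+1$. The boundary terms vanish because $\sigma(0)=0$ and $\sigma(y_j)\psi=O(y_j^{2m-c})$. This proves (16).

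### 4.4. From the inverse to the logarithm

Inequality (16) also applies to $g+s$ for every $s>0$, that is, to $M_0+sI$. Since

$$\ln\mu=\int_0^\infty\Big(\frac1{1+s}-\frac1{\mu+s}\Big)ds,$$

integrating over $s$ gives

$$e^T(\ln M)e\le\sum_ie_i^2(\ln M_0)_{ii}.$$

Apply Jensen's inequality to each eigenvector of the leading block of $M_0$ of order $l+1$, and add the results. We get

$$\sum_{i\le l}(\ln M_0)_{ii}\le\sum_{i\le l}\ln\theta_i .$$

As the $e_i^2$ are decreasing, summation by parts yields

$$e^T(\ln M)e\le\sum_{i=0}^me_i^2\ln\theta_i . \tag{17}$$

### 4.5. The second block and the end of the proof

Let $l=\lfloor n/2\rfloor$. The Gram determinant of $1,\dots,X^{l-1}$ for $XgW$ equals the one for $gW$ times the product of the zeros of $p_l$. By Markov's theorem, this product is at least its value for $g=1$. Hence $\det M_1\ge\theta_0\cdots\theta_{l-1}$, and

$$\ln\det M\ge\sum_{i=0}^m\omega_i\ln\theta_i . \tag{18}$$

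Here $\omega_i=2$, except that $\omega_m=1$ when $n$ is odd. In both cases $\sum\omega_i=n$.

The ratios $e_i^2/\omega_i$ are nonincreasing. The only step that needs checking is the last one for odd $n$. It requires $\ell_m+2\ge2\ell_m$ with $\ell_m=(\beta+1)/2$, which is the condition $\beta\le3$.

By (15) and Chebyshev's sum inequality,

$$\sum_ie_i^2\ln\theta_i\le\frac1n\sum_i\omega_i\ln\theta_i .$$

Together with (17) and (18), this proves (6). Proposition 1(b) gives the coverage statement of Theorem 1, with equality under $S_0$.

It remains to prove optimality. Under $S_0$, an equivariant confidence set defines tests of level $1-p$ that are invariant under changes of scale and sign. The two-sided Student test is uniformly most powerful among such tests [15, ch. 6]. The expected length of a confidence set is the integral of its probabilities of covering the false values [16]. It is therefore smallest for Student's interval. ∎

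## 5. Calculations for the other power laws

For Theorem 2, it suffices to show that $\Gamma\ge1$. As before, $g$ stands for $1+zg$, with the same regularity.

Put $\xi=\cot\vartheta$, and attach to each filter the polynomial

$$p(\xi)=\xi^{n-1}A_0(\xi^{-2})+\xi^{n-2}A_1(\xi^{-2}).$$

This gives every real polynomial of degree less than $n$, and the gain is the coefficient of $\xi^{n-1}$. The variance is proportional to

$$\int_{\mathbb R}p^2\,g\,(1+\xi^2)^{-c}\,d\xi,\qquad c=N+\frac\alpha2>n-\frac12 ,$$

where $g$ is now even and nonincreasing in $|\xi|$.

Let $p_i$, $H_i$ and $\theta_i=H_i/H_i^0$ refer to this weight. We have

$$p_{i+1}=\xi p_i-b_ip_{i-1},\qquad b_i=H_i/H_{i-1}\quad(1\le i\le n-1).$$

Moreover, $\det M=\theta_0\cdots\theta_{n-1}$. Minimizing the variance at fixed gain shows that $v=\theta_{n-1}$. Therefore

$$-\ln\Gamma=\sum_{i=1}^{n-1}i\ln\frac{b_i}{b_i^0}\le\sum_{i=1}^{n-1}\frac i{b_i^0}\,(b_i-b_i^0). \tag{19}$$

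The partial sum $b_1+\dots+b_i$ is the sum of the squares of the positive zeros of $p_{i+1}$. By Markov's theorem in the variable $\xi^2$, it is at most $b_1^0+\dots+b_i^0$.

For $g=1$, we have $(1+\xi^2)p_i''+2(1-c)\xi p_i'=i(i+1-2c)p_i$. Comparing coefficients gives

$$b_1^0+\dots+b_{i-1}^0=\frac{i(i-1)}{2(2c-2i+1)},\qquad\text{whence}\qquad \frac i{b_i^0}=\frac{4(c-i)^2-1}{2c-i}.$$

The last sequence is positive and decreasing for $i\le n-1$. Summation by parts shows that (19) is nonpositive. Proposition 1(a) then proves Theorem 2. ∎

## 6. Checks and limits of validity

No simulation enters the proofs. Two cases can be examined in closed form.

**Three measurements.** For a flicker reference and $N=3$, the matrix $T$ is diagonal. Then $t$ is a Cauchy variable multiplied by $\sqrt{T_{00}/T_{11}}$, and §4.5 shows that this factor is at most 1.

**Four measurements.** For $N=4$, take a flicker noise with a sharp cut-off that tends to the Nyquist frequency. After normalization, $T$ tends to the projector on $\phi_1$, so that

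$$t^2\longrightarrow\frac{2\ell_1}{\ell_0}=\frac{2(\beta+1)}{\beta+5}.$$

The coverage tends to zero whenever $k^2$ is below this value. Some lower bound on the confidence level is therefore necessary in Theorem 1. In the same limit, (6) requires $3e_1^2\le1$, that is, $\beta\le3$. The range of $\beta$ in §4 cannot be enlarged.

## 7. Application to uncertainty estimation

In this section $r=1$ and $\alpha=-1$, except in §7.5.

### 7.1. Unknown cut-off and unknown white noise

Write $1/\vartheta-\cot\vartheta=\sum_{j\ge1}a_j\vartheta^{2j-1}$, where all the $a_j$ are positive. Then

$$\tan\vartheta=\cot\vartheta-2\cot2\vartheta=\sum_{j\ge1}(4^j-1)a_j\vartheta^{2j-1}\ge3\Big(\frac1\vartheta-\cot\vartheta\Big).$$

It follows that $\sin^3\vartheta/(\vartheta^3\cos\vartheta)$ is increasing. Thus, for $1/3\le\beta\le3$, Theorem 1 applies whenever $fS(f)$ is nondecreasing.

This includes the model of [1], equal to $k_{-1}f/f_l^2$ below the cut-off $f_l$ and to $k_{-1}/f$ above it, for every $f_l$. It also includes white noise, every power law $f^{\alpha'}$ with $\alpha'\ge-1$, and all their sums. None of these components has to be identified or estimated.

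### 7.2. Effect of averaging and decimation

In practice, the measurements are first averaged down to the flicker floor. Does the guarantee survive this operation?

**Proposition 2.** *Assume that $fS(f)$ is nondecreasing and that $S(f)/f^2$ is nonincreasing. Keep every $L$-th measurement, or take the means of consecutive blocks of $L$ measurements. In both cases, the PSD of the new sequence belongs to $\mathcal C(-1,1)$.*

*Proof.* Up to constants, the two aliased spectra are

$$\sum_sS(s)\qquad\text{and}\qquad\sum_sS(s)\,\frac{\sin^2\vartheta}{\sin^2s}.$$

The sums run over the branches $s=(j\pi\pm\vartheta)/L$ that lie in $(0,\pi/2)$. Since $S_0=\cot\vartheta$, it suffices to show that each term, multiplied by $\tan\vartheta$, is nondecreasing in $\vartheta$.

On a rising branch, the two products are

$$sS(s)\cdot\frac\vartheta s\cdot\frac{\tan\vartheta}{\vartheta}\qquad\text{and}\qquad sS(s)\cdot\frac{\vartheta^3}{s^3}\cdot\frac{s^2}{\sin^2s}\cdot\frac{\sin^3\vartheta}{\vartheta^3\cos\vartheta},$$

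and every factor is nondecreasing.

On a falling branch, $S(s)/s^2$ and $\sin^2\vartheta/\sin^2s$ are nondecreasing in $\vartheta$. So is $s^2\tan\vartheta$, whose logarithmic derivative is

$$\frac2{\sin2\vartheta}-\frac2{j\pi-\vartheta}\ge2-\frac4\pi>0 .\qquad∎$$

The model of [1] with added white noise satisfies these assumptions. Theorem 1 with $\beta=1$ then applies to any number $B\ge3$ of blocks of a length fixed in advance. This is where its validity for short sequences matters.

### 7.3. Length of the interval

When white noise dominates, the interval computed from the raw measurements is valid but needlessly long. Averaging removes this defect.

**Proposition 3.** *Assume in addition that $N=BL$ with $B\ge3$, and that $S$ is nonincreasing for $f\ge1/N$. Let $u$ be the standard uncertainty of $C_1$ obtained from the $B$ block means with $\beta=1$. Let $V$ be the variance of the GLS estimate of $C_1$ that knows $S$ and uses all $N$ measurements. Then $\mathrm Eu^2\le K_BV$, where $K_B$ depends only on $B$.*

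*Proof.* Put $\vartheta_*=\pi/N$ and $S_*=S(\vartheta_*)$. The assumptions give

$$S_*\min\Big(\frac{\vartheta^2}{\vartheta_*^2},\frac{\vartheta_*}\vartheta\Big)\le S(\vartheta)\le S_*\max\Big(1,\frac{\vartheta_*}\vartheta\Big).$$

The difference of two adjacent block means has a squared gain of order at most $\min[(L\vartheta)^2,(L\vartheta)^{-2}]$. Its variance is therefore $O(S_*/L)$. Since $L^2u^2$ is a fixed quadratic form in the centered differences, $\mathrm Eu^2=O(S_*/N^3)$, with a constant depending on $B$.

For the lower bound, let $\chi_i$ equal $i-(N-1)/2$ on the record. Continue it as an antisymmetric triangular wave, with peaks at distance $N/2$ from the center, that vanishes beyond distance $N$. Its sum is zero, and the absolute values of its second differences add up to at most 6. Hence

$$|\tilde\chi(\vartheta)|=O\big(\min(N^3\vartheta,\vartheta^{-2})\big),\qquad \int\frac{|\tilde\chi|^2}S=O\Big(\frac{N^3}{S_*}\Big),$$

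where $\tilde\chi$ is its Fourier transform. Every linear unbiased estimate $\sum h_id_i$ of $C_1$ satisfies $\sum h_i\chi_i=1$. The Parseval and Cauchy–Schwarz relations then bound $V$ below by a constant times $S_*/N^3$. ∎

### 7.4. A complete example

For $\beta=1$, the entry of $\Sigma$ at lag $j$ is proportional to $1/(1-j^2)$ for even $j$, and is zero for odd $j$.

Cut the record into five blocks of $L$ measurements. Let $x_1,\dots,x_4$ be the successive differences of the block means. Then (2) reduces to

$$\hat C_1=\frac{x_1+x_2+x_3+x_4}{4L},\qquad u^2=\frac{(x_1-x_2+x_3-x_4)^2+(x_1-x_3)^2+(x_2-x_4)^2}{48L^2}.$$

The interval $\hat C_1\pm3.19\,u$ contains the drift with probability at least 95 %. This holds for every $L$ and every Gaussian noise satisfying the assumptions of Proposition 2.

### 7.5. What about the mean?

No such result can hold for the mean unless the cut-off is bounded below. Suppose that a translation-equivariant interval $I$ covers the mean with probability at least $p>0$ for all the integrable spectra of $\mathcal C(-1,1)$.

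Add to any such spectrum a flicker noise of variance $\tau^2$, and let its cut-off tend to zero at fixed variance. The law of the data converges in total variation to the original law shifted by an independent $\mathcal N(0,\tau^2)$ constant. Thus

$$p\le\frac{\mathrm E|I|}{\tau\sqrt{2\pi}}$$

for every $\tau$, and the expected length $\mathrm E|I|$ is infinite. This explains why the interval over the mean recommended in [1] has to rest on a conventional cut-off.

## 8. Conclusion

For Gaussian noise and confidence levels of at least 95 %, the pure flicker reference is the worst case among all the spectra that are no redder than it. The GLS Student interval over the drift is therefore valid for every $N\ge3$, without any knowledge of the cut-off or of the white noise level. Under the reference, this guarantee costs nothing in length. For the usual noise mixtures, it also survives averaging and decimation.

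Two questions are left open. For the other exponents, notably the random walk, we have proved (3) but not Student's exact bound, since §§4.2 and 4.3 rely on $2r+\alpha=1$. We have also not determined the lowest confidence level at which Theorem 1 holds.

## Appendix A: Positivity of the form $\Omega(Xp,p)$

For $0\le i\le m-1$, the recurrence of the Jacobi polynomials reads

$$\ell_iXR_i=D_{i+1}(R_i-R_{i+1})+D_i(R_i-R_{i-1}),$$

with

$$D_i=\frac{U_i}{c-2i},\qquad U_i=i(c-i)=\frac{c^2-(\ell_i+1)^2}4 .$$

Note that $c-2i=\gamma_i-\gamma_{i-1}$ and $U_0=0$. Put $N_{ij}=\Omega(XR_i,R_j)$ for $i,j\le m-1$.

**Distant indices.** For $|i-j|\ge2$, let $a=\ell_i/2$ and $b=\ell_j/2$, so that $\gamma_j-\gamma_i=a^2-b^2$. Then

$$N_{ij}=\frac1{\ell_i(\gamma_j-\gamma_i)}\left[\frac{U_i}{\gamma_j-\gamma_{i-1}}-\frac{U_{i+1}}{\gamma_j-\gamma_{i+1}}\right]=\frac{a^2+b^2-(1+c^2)/2}{(a^2-b^2)\,[(a+b)^2-1]\,[(a-b)^2-1]} .$$

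This expression is antisymmetric in $i$ and $j$. These entries therefore cancel in the quadratic form.

**Diagonal.** We have

$$N_{ii}=\frac1{\ell_i}\left[\frac{U_{i+1}}{(\ell_i-1)^2}-\frac{U_i}{(\ell_i+1)^2}\right]=\frac{c^2}{(\ell_i^2-1)^2}.$$

**Neighboring indices.** Let $d=\ell_i-1=\ell_{i+1}+1$, which exceeds 3 for $i+1\le m-1$. Then

$$N_{i,i+1}=\frac{U_{i+1}}{d^2(d+1)}+\frac{U_i}{2d(d+1)^2},\qquad N_{i+1,i}=-\frac{U_{i+1}}{d^2(d-1)}-\frac{U_{i+2}}{2d(d-1)^2}.$$

Their sum is

$$N_{i,i+1}+N_{i+1,i}=-\frac{c^2}{(d^2-1)^2}\Big(1-\frac1{2d^2}-\frac1{2c^2}\Big).$$

Its modulus is at most

$$\frac{c^2}{d^2(d^2-4)}=\sqrt{N_{ii}N_{i+1,i+1}} .$$

For $p=\sum_if_iR_i$, put $s_i=\sqrt{N_{ii}}\,|f_i|$. We obtain

$$\Omega(Xp,p)\ge\sum_is_i^2-\sum_is_is_{i+1}\ge0 .\qquad∎$$

## Appendix B: The levels close to 95 %

We keep the notation of §3.3, with $q\ge5$ and $3.84<\eta_0<4$. By (13), $\rho$ can exceed 1 only on $[\eta_0,4]$. We show that this excess is outweighed by the deficit on $[5,6]$.

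**Bounds on $\rho$.** Inequality (10) implies $\Lambda\le1+J/(1-e^{-w})$. For $\eta\ge3.84$,

$$n(1-e^{-w})\ge3.84\Big(1+\frac1q\Big)\Big(1-\frac{1.92}q\Big)>2.8 .$$

Hence $\Lambda\le1+3j/4$, and (11) gives $\rho\le1$ wherever $j\ge4$.

Let $j_1$ be the smaller of 4 and the value of $j$ at $\eta=4$. Since $j$ is nondecreasing, (13) gives

$$\rho-1\le e^{j_1(4-\eta)/3.84}-1\le1.09\,j_1\,\frac{4-\eta}{3.84}\qquad\text{on }[\eta_0,4],$$

$$1-\rho\ge1-e^{-j_1/5}\ge0.137\,j_1\qquad\text{on }[5,6].$$

**The weight.** With $\delta=w-\eta_0/q$, the weight in (9) is proportional to

$$\Theta(\eta)\,\frac{e^{-\eta/2}\,d\eta}{\eta\sqrt{\eta-\eta_0}},\qquad \Theta=\frac w{1-e^{-w}}\sqrt{\frac\delta{e^\delta-1}} .$$

Let $\nu(w)=1/w-1/(e^w-1)$. By (12), $\nu\ge1/3$ on $(0,2]$. Therefore

$$\frac{d\ln\Theta}{dw}=\nu(w)+\frac{\nu(\delta)-1}2\ge0\qquad\text{for }\eta\le6 .$$

**Comparison.** In units of $j_1\Theta(4)$, the excess on $[\eta_0,4]$ is at most

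$$1.09\,\frac{e^{-1.92}}{3.84^2}\cdot\frac43\,(0.16)^{3/2}<0.00093 .$$

In the same units, the deficit on $[5,6]$ is at least

$$0.137\,\frac{2(e^{-2.5}-e^{-3})}{6\sqrt{2.16}}>0.00100 .$$

The integral (9) is thus at most its value for $\rho=1$. This completes the proof of Proposition 1(b). ∎
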